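# How to Build a Network from Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhaskar and Micchelli bounded the error of a network with one hidden layer by the errors of trigonometric approximation of the target function and of the activation function. We give a short, self-contained proof of their theorem in its full generality. The only analytic tools are the inequalities of Bessel and Schwarz. The proof yields explicit constants, and replaces the factor $n^{s/2}$ in their estimate by the square root of the number of weight matrices in use. For radial basis networks this number is 1.

## 1 INTRODUCTION

Networks with one hidden layer are dense in the continuous functions on compact sets for a wide range of activation functions [1, 4]. Density does not tell us how the size of the network depends on the activation function. Mhaskar and Micchelli gave a quantitative answer in [8, Theorem 3.1], which covers ordinary neural networks and radial basis networks at once. The theorem is stated there without proof, and the details appeared in [9].

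The shortest treatment known to us is that of Mhaskar and Poggio [10, Section 2.2], for activation functions of one variable. It relies on two auxiliary theorems, one on the summability of Fourier series and one on the approximation of an exponential by a network. We show that Bessel's inequality does the work of both, in a few lines each and for activation functions of any number of variables. In each case the quantities to be estimated are Fourier coefficients of a single function, so they can all be bounded together.

Section 2 fixes the notation and discusses earlier work. Section 3 contains the theorem and its complete proof. Section 4 gives two applications, and Section 5 is a summary.

## 2 PERIODIC ACTIVATION FUNCTIONS

Let $C^{q*}$ be the space of continuous, complex valued functions on $\mathbf R^q$ that are $2\pi$-periodic in each variable, with the uniform norm $\|\cdot\|$. Integrals are taken over $[-\pi,\pi]^q$, with Lebesgue measure normalized to have mass 1. For $\mathbf k\in\mathbf Z^q$ we write

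$$|\mathbf k|:=\max_j|k_j|,\qquad e_{\mathbf k}(\mathbf x):=e^{i\mathbf k\cdot\mathbf x},\qquad \hat h(\mathbf k):=\int h(\mathbf u)e_{-\mathbf k}(\mathbf u)\,d\mathbf u .$$

The span of $\{e_{\mathbf k}:|\mathbf k|\le n\}$ is $\mathbb H_n^q$, and $E_n^q(h)$ is the uniform distance from $h$ to $\mathbb H_n^q$.

We work under the hypothesis of [8]. Let $s\ge d\ge1$, $\phi\in C^{d*}$, and let $J$ be a set of $d\times s$ integer matrices. Suppose that every $\mathbf m\in\mathbf Z^s$ has a representation

$$\mathbf m=A_{\mathbf m}^T\mathbf k_{\mathbf m},\qquad A_{\mathbf m}\in J,\quad \mathbf k_{\mathbf m}\in\mathbf Z^d,\quad \hat\phi(\mathbf k_{\mathbf m})\ne0. \tag{2.1}$$

We fix one for each $\mathbf m$. In [8], $\mathbf k_{\mathbf m}$ is chosen with least magnitude from a prescribed set, but any choice will do here. Put

$$m_n:=\min_{|\mathbf m|\le2n}|\hat\phi(\mathbf k_{\mathbf m})|,\qquad N_n:=\max_{|\mathbf m|\le2n}|\mathbf k_{\mathbf m}|,\qquad J_n:=\{A_{\mathbf m}:|\mathbf m|\le2n\},$$

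and let $L_n\le(4n+1)^s$ be the number of elements of $J_n$. Note that $N_n\ge1$ for $n\ge1$.

The theorem of Mhaskar and Micchelli reads as follows. For integers $n\ge1$, $N\ge N_n$ and $f\in C^{s*}$, there is a network $G(\mathbf x)=\sum_j d_j\phi(A_j\mathbf x+\mathbf t_j)$ of $\mathcal O(n^sN^d)$ terms, with $A_j\in J$, $\mathbf t_j\in\mathbf R^d$ and $d_j$ linear in $f$, such that

$$\|f-G\|\le c\left\{E_n^s(f)+\frac{n^{s/2}E_N^d(\phi)}{m_n}\|f\|\right\}. \tag{2.2}$$

The known argument, as presented for $d=1$ in [10] and outlined in [7, Section 1.2], has three parts.

1. The target is replaced by a filtered Fourier sum $T$. This requires a uniform $L^1$ bound for a summability kernel, usually obtained from the smoothness of the filter or the positivity of Fejér's kernel.
2. Each exponential is written as a convolution with $\phi$, and the convolution is discretized. The error bound $4E_N^1(\phi)/|\hat\phi(1)|$ is quoted from [5, Proposition 4.2.1]. As we recall it, that proof uses the summability theory a second time, to smooth $\phi$ before applying a quadrature formula.
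3. The errors of the individual exponentials are added. This produces $\sum|\hat T(\mathbf m)|$, and hence the factor $n^{s/2}$.

We retain from Mhaskar and Micchelli the passage through a trigonometric polynomial and the form of the network, with its equally spaced thresholds. What we simplify is the analysis. It involves no pointwise study of a kernel, no smoothing of $\phi$, and no separate estimate for each exponential.

Some of the devices we use are familiar elsewhere. Averaging over translates of a set of frequencies is the standard construction of local units [11, Section 2.6], and here it produces a mean of de la Vallée Poussin type. Mean square bounds for partial sums belong to the theory of strong approximation [3]. For translation networks, discretizing all frequencies together is also the approach of [2, 6].

We shall need two elementary facts. The first is Bessel's inequality: if the functions $e_{\mathbf k}$, $\mathbf k\in\Lambda$, are orthonormal for a probability measure $\mu$, then

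$$\sum_{\mathbf k\in\Lambda}\Big|\int h\,e_{-\mathbf k}\,d\mu\Big|^2\le\int|h|^2d\mu\le\|h\|^2. \tag{2.3}$$

For normalized Lebesgue measure, any $\Lambda$ is allowed. For the uniform measure on the grid

$$\Gamma:=\frac{2\pi}{2N+1}\{0,\dots,2N\}^d,$$

we may take $\Lambda=\{\mathbf k:|\mathbf k|\le N\}$. Indeed, the mean of $e_{\mathbf k-\mathbf l}$ over $\Gamma$ is a product of geometric sums. It vanishes unless $2N+1$ divides every component of $\mathbf k-\mathbf l$, which for $\mathbf k,\mathbf l\in\Lambda$ forces $\mathbf k=\mathbf l$.

The second fact is Lebesgue's observation. If a seminorm $p$ on $C^{q*}$ vanishes on $\mathbb H_n^q$ and satisfies $p(h)\le K\|h\|$ for all $h$, then

$$p(h)\le K E_n^q(h), \tag{2.4}$$

because $p(h)=p(h-T)\le K\|h-T\|$ for every $T\in\mathbb H_n^q$.

## 3 THE GENERAL THEOREM

We prove the following sharper form of (2.2).

THEOREM 3.1. *Assume (2.1), and let $n\ge1$ and $N\ge N_n$ be integers. There are linear functionals $d_{A,\mathbf t}$ such that, for every $f\in C^{s*}$, the network*

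$$G(f;\mathbf x)=\sum_{A\in J_n}\sum_{\mathbf t\in\Gamma}d_{A,\mathbf t}(f)\,\phi(A\mathbf x+\mathbf t) \tag{3.1}$$

*satisfies*

$$\|f-G(f)\|\le(1+3^{s/2})E_n^s(f)+\frac{2\sqrt{L_n}\,E_N^d(\phi)}{m_n}\|f\|. \tag{3.2}$$

Since $L_n\le(5n)^s$, the network has at most $5^s3^dn^sN^d$ terms, and (3.2) implies (2.2) with $c=2\cdot5^{s/2}$. If $f$ and $\phi$ are real, taking real parts of the coefficients gives a real network with no larger error.

PROOF. *The network.* Let $Q:=\{-2n,\dots,n\}^s$, and consider the $(n+1)^s$ cubes $\mathbf a+Q$ with $\mathbf a\in\{0,\dots,n\}^s$. Each contains $\{|\mathbf m|\le n\}$ and is contained in $\{|\mathbf m|\le2n\}$. Let $P_{\mathbf a}f:=\sum_{\mathbf m\in\mathbf a+Q}\hat f(\mathbf m)e_{\mathbf m}$, and let $Vf$ be the average of these partial sums. Then $V$ fixes every element of $\mathbb H_n^s$, and

$$Vf=\sum_{|\mathbf m|\le2n}w_{\mathbf m}\hat f(\mathbf m)e_{\mathbf m},$$

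where $w_{\mathbf m}\in[0,1]$ is the proportion of the cubes that contain $\mathbf m$. Define

$$G(f;\mathbf x):=\sum_{|\mathbf m|\le2n}\frac{w_{\mathbf m}\hat f(\mathbf m)}{\hat\phi(\mathbf k_{\mathbf m})}\cdot\frac1{(2N+1)^d}\sum_{\mathbf t\in\Gamma}\phi(A_{\mathbf m}\mathbf x+\mathbf t)\,e_{-\mathbf k_{\mathbf m}}(\mathbf t). \tag{3.3}$$

Collecting the terms that have the same matrix gives the form (3.1).

*The distance from $f$ to $Vf$.* Fix $\mathbf x$ and put $D:=\sum_{\mathbf b\in Q}e_{\mathbf b}$. Then

$$P_{\mathbf a}f(\mathbf x)=e_{\mathbf a}(\mathbf x)\int f(\mathbf u)D(\mathbf x-\mathbf u)\,e_{-\mathbf a}(\mathbf u)\,d\mathbf u .$$

Up to factors of modulus 1, these numbers are Fourier coefficients of the single function $f(\cdot)D(\mathbf x-\cdot)$. Since $\int|D|^2=(3n+1)^s$, the inequalities of Schwarz and Bessel give

$$|Vf(\mathbf x)|^2\le\frac1{(n+1)^s}\sum_{\mathbf a}|P_{\mathbf a}f(\mathbf x)|^2\le\frac{(3n+1)^s}{(n+1)^s}\|f\|^2\le3^s\|f\|^2 .$$

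Applying (2.4) to $p(f)=\|f-Vf\|$, we get

$$\|f-Vf\|\le(1+3^{s/2})E_n^s(f). \tag{3.4}$$

*The distance from $Vf$ to $G(f)$.* For $h\in C^{d*}$ and $|\mathbf k|\le N$, let

$$r_{\mathbf k}(h):=\frac1{(2N+1)^d}\sum_{\mathbf t\in\Gamma}h(\mathbf t)e_{-\mathbf k}(\mathbf t)-\hat h(\mathbf k).$$

The two terms are the Fourier coefficients of $h$ for the two measures of Section 2. By orthonormality they agree when $h\in\mathbb H_N^d$. By (2.3) each, as a sequence in $\mathbf k$, has $\ell^2$ norm at most $\|h\|$. Hence (2.4) gives

$$\Big(\sum_{|\mathbf k|\le N}|r_{\mathbf k}(h)|^2\Big)^{1/2}\le2E_N^d(h). \tag{3.5}$$

Fix $\mathbf x$ and set $h_A(\mathbf t):=\phi(A\mathbf x+\mathbf t)$. This is a translate of $\phi$, so $E_N^d(h_A)=E_N^d(\phi)$ and $\hat h_A(\mathbf k)=\hat\phi(\mathbf k)e_{A^T\mathbf k}(\mathbf x)$. By (2.1) and (3.3),

$$G(f;\mathbf x)-Vf(\mathbf x)=\sum_{|\mathbf m|\le2n}\frac{w_{\mathbf m}\hat f(\mathbf m)}{\hat\phi(\mathbf k_{\mathbf m})}\,r_{\mathbf k_{\mathbf m}}(h_{A_{\mathbf m}}).$$

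The pair $(A_{\mathbf m},\mathbf k_{\mathbf m})$ determines $\mathbf m$, so no pair occurs twice in this sum. The Schwarz inequality, (2.3) and (3.5) therefore yield

$$\begin{aligned}|G(f;\mathbf x)-Vf(\mathbf x)|&\le\frac1{m_n}\Big(\sum_{|\mathbf m|\le2n}|w_{\mathbf m}\hat f(\mathbf m)|^2\Big)^{1/2}\Big(\sum_{A\in J_n}\sum_{|\mathbf k|\le N}|r_{\mathbf k}(h_A)|^2\Big)^{1/2}\\ &\le\frac{\|f\|}{m_n}\cdot2\sqrt{L_n}\,E_N^d(\phi).\end{aligned} \tag{3.6}$$

Adding (3.4) and (3.6) proves (3.2). ∎

## 4 APPLICATIONS

Table 1 specializes the theorem to the two cases singled out in [8]. In the neural network case, $d=1$, $\hat\phi(1)\ne0$, $\mathbf k_{\mathbf m}=1$ and $A_{\mathbf m}=\mathbf m^T$. In the radial basis case, $d=s$, no Fourier coefficient of $\phi$ vanishes, $\mathbf k_{\mathbf m}=\mathbf m$, and every $A_{\mathbf m}$ is the identity.

Table 1: Theorem 3.1 in the two standard cases

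| Case | $N_n$ | $L_n$ | Neurons | Second term of (3.2) |
|---|---|---|---|---|
| Neural network | $1$ | $(4n+1)^s$ | $(4n+1)^s(2N+1)$ | $2(4n+1)^{s/2}E_N^1(\phi)\Vert f\Vert/\vert\hat\phi(1)\vert$ |
| Radial basis | $2n$ | $1$ | $(2N+1)^s$ | $2E_N^s(\phi)\Vert f\Vert/m_n$ |

The second row recovers the count $\mathcal O((n+N)^s)$ noted in [8], and its error bound has no factor $n^{s/2}$. To see the effect, suppose that $|\hat\phi(\mathbf k)|\ge c_1(1+|\mathbf k|)^{-\beta}$ and $E_N^s(\phi)\le c_2N^{-\alpha}$, with $c_1,c_2>0$ and $0<\alpha\le\beta$. Let $\|f\|\le1$ and $E_n^s(f)=\mathcal O(n^{-r})$ for some $r>0$. The choice $N=\lceil2n^{(r+\beta)/\alpha}\rceil$ gives an error $\mathcal O(n^{-r})$ with $\mathcal O(n^{s(r+\beta)/\alpha})$ neurons. The count obtained in the same way from (2.2) is larger by a factor of order $n^{s^2/(2\alpha)}$. Better rates are known under further regularity assumptions on the sequence $\hat\phi$; see [2, 6].

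Networks can also be built from samples of $f$ (cf. [5, 7]), and our proof covers this with the same constants. In the definitions of $P_{\mathbf a}$, $V$ and $G$, replace $\hat f(\mathbf m)$ by the mean $\tilde f(\mathbf m)$ of $fe_{-\mathbf m}$ over the grid $\frac{2\pi}{3n+1}\{0,\dots,3n\}^s$. The exponentials with frequencies in any one integer translate of $Q$ are orthonormal on this grid. Thus $V$ still fixes $\mathbb H_n^s$, and the proof of (3.4) holds with grid means in $\mathbf u$ in place of integrals. In (3.6) we use

$$\sum_{|\mathbf m|\le2n}|w_{\mathbf m}\tilde f(\mathbf m)|^2\le\sum_{|\mathbf m|\le2n}w_{\mathbf m}|\tilde f(\mathbf m)|^2=\frac1{(n+1)^s}\sum_{\mathbf a}\sum_{\mathbf m\in\mathbf a+Q}|\tilde f(\mathbf m)|^2\le\|f\|^2 .$$

So (3.2) holds for a network whose coefficients are fixed linear combinations of $(3n+1)^s$ values of $f$.

## 5 CONCLUSIONS

Both terms in the estimate of Mhaskar and Micchelli come from the same argument: apply Bessel's inequality, then subtract a trigonometric polynomial. Applied to the target function, this gives $E_n^s(f)$. Applied to the activation function, it gives $E_N^d(\phi)$. The resulting proof needs no auxiliary approximation theorem, and it shows that the factor $n^{s/2}$ can be replaced by the square root of the number of weight matrices.
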